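# Existence of steady-state signaling equilibria for dynamic LQG market games with asymmetric information

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider an infinite horizon linear quadratic Gaussian (LQG) game in which each of $N$ players privately observes a stable, controlled Gaussian type and all actions are public. Each player's cost is strictly convex in her own action and vanishes when that action is zero, as in Cournot competition. We prove that this game has a steady-state signaling equilibrium, that is, a perfect Bayesian equilibrium (PBE) with time-invariant linear strategies and Kalman gains, for a suitable prior covariance. It suffices that the total cost is strictly convex, or that types are uncontrolled and an explicit bound on persistence and coupling holds. No symmetry or genericity is assumed.

With noiseless actions we obtain a pure equilibrium when every player is regular. This covers scalar actions that interact with a private type of any dimension, and two classes of vector actions. When actions carry arbitrarily small Gaussian trembles, we obtain an equilibrium in all dimensions, possibly with Gaussian randomization. In a scalar duopoly, the bound on persistence and coupling is also necessary for a steady state.

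## I. Introduction

In classical LQG control, stabilizability and detectability guarantee that the control and filtering Riccati equations have steady-state solutions [2]. The two equations can be solved separately. Filtering can also be done first in games whose common beliefs do not depend on strategies [3]. Once actions signal private information, this is no longer so. A player's control law is the observation matrix in her opponents' filter, and that filter is part of the plant she controls.

Vasal and Anastasopoulos [1] derived the resulting coupled equations for a finite horizon game with independent private types. They also wrote down steady-state equations and solved two examples numerically. They left two questions open: when do the equations have a solution, and when does a steady-state solution give an equilibrium of the infinite horizon game? For finite type spaces, Sinha and Anastasopoulos [4] showed that a solution of the stationary fixed point equation gives a PBE, assuming that a solution exists. Later LQG work gives recursive or fixed point characterizations for dependent types [5], zero-sum games [6] and private noisy signals [7].

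In economics, signaling of private costs in oligopoly goes back to Mailath [8] and Mester [9]. Bonatti, Cisternas and Toikka [10] construct linear Markov equilibria for symmetric firms with constant scalar costs, a noisy price and a finite horizon. Bernhardt and Taub [11] and Taub [12] study stationary duopolies with noisy price signals by frequency domain methods. We know of no earlier existence theorem for the steady-state equations of [1].

Three things obstruct a fixed point argument. The value functions have no evident bound. A player who can move beliefs need not face a convex problem. Finally, the Kalman gain can diverge when a control gain loses rank. We overcome all three for costs that vanish with the player's own action. Up to terms that no player can influence, this class contains the costs of both examples in [1]. Our contributions are:

(a) We prove that a steady state exists when the total cost is strictly convex, or when types are uncontrolled and $\sqrt\delta\,\rho(A)\,\|C(I+C)^{-1}\|<1$. Here $\delta$ is the discount factor, $A$ the type dynamics and $C$ the coupling matrix. With noiseless actions, we require the players to be regular in the sense of Section II. With trembles, no such condition is needed.

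(b) We show that a steady state is a PBE of the discounted or average cost game started from its own covariance. Deviations may be nonlinear, randomized and history dependent. Every action is in the support of the equilibrium strategy, so no off-path beliefs have to be chosen.

(c) We show that the bound in (a) is exact for a scalar duopoly, and that with vector actions a pure steady state can fail to exist without regularity.

(d) We identify the directions of a type that are never revealed, when the second order condition is strict. This accounts for a rank deficiency observed numerically in [1].

The proof follows solutions as the discount factor rises from zero. Continuation with a barrier is in the tradition of Harsanyi [13], and our barrier is the Gaussian form of the logit response [14]. Adding noise to an action to hide information appears in [15]. The new ingredient is a set of a priori bounds, obtained by combining the option to stay out of the market with the orthogonality of Kalman innovations.

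Section II gives the model, and Section III the solution concept and the steady-state equations. Section IV contains the main results. Section V discusses sharpness and examples, and Section VI concludes.

### A. Notation

Superscripts denote players and subscripts denote time. Dropping the superscript stacks the players' vectors. For a block matrix $X$, $X^i$ is block row $i$ and $X^{ij}$ is block $(i,j)$. We write $\dagger$ for the conjugate transpose, $\rho$ for the spectral radius, $\|\cdot\|$ for the operator norm, and $X[v]:=v^\dagger Xv$. The matrix $E_i$ embeds player $i$'s type space in the joint type space. We omit the index $i$ on $L,K,\Sigma,\Lambda,\Omega,Q,W,H,F,Y,\mathcal A,\mathcal B$ when one player is under discussion.

## II. Model

There are $N$ players and time is $t=1,2,\dots$. Player $i$ has type $x^i_t\in\mathbb R^{n_i}$ and action $u^i_t\in\mathbb R^{m_i}$. Moves are simultaneous, and player $i$ knows $x^i_{1:t}$ and $u_{1:t-1}$ when she acts. Types evolve as
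$$x^i_{t+1}=A^ix^i_t+B^iu_t+w^i_t,\qquad w^i_t\sim N(0,Q^i).\tag{1}$$
The initial types and the noises are independent and Gaussian. Throughout, $Q^i\succ0$ and $\rho(A^i)<1$. Let $A=\operatorname{diag}(A^i)$, let $B$ stack the $B^i$, and let $B_i$ be the block column of $B$ that multiplies $u^i$.

Player $i$ incurs the cost
$$R^i(x,u)=|u^i|^2+2u^{i\dagger}(Cu-Sx)^i,\tag{2}$$
where $C^{ii}=0$ and the matrices $C$ and $S$ are otherwise arbitrary. After a linear change of action coordinates, (2) is the general quadratic form that is strictly convex in $u^i$ and vanishes when $u^i=0$. It describes a firm whose profit is quantity times margin. Through $S^{ij}$, the margin may depend on the other players' types. Costs are discounted by $\delta\in(0,1]$.

We allow trembles of size $\varepsilon\ge0$. The action $u^i_t$ is the intended action plus an independent $N(0,\varepsilon I)$ error. It is $u^i_t$ that is observed and enters (1) and (2). The information structure of [1] is the case $\varepsilon=0$.

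We use either of the following conditions.

**(J) Joint convexity.** With $\Psi(z):=zS(I-zA)^{-1}B$,
$$I+C+C^\dagger-\Psi(z)-\Psi(z)^\dagger\succ0\qquad\text{for all complex } z \text{ with } |z|=\sqrt\delta .$$

**(U) Uncontrolled types.** $B=0$, the matrix $I+C$ is invertible, and
$$\sqrt\delta\,\rho(A)\,\|\Theta\|<1,\qquad\text{where }\Theta:=C(I+C)^{-1}.$$

Condition (J) says that the total cost is strictly convex in the action path. If $B=0$ and $I+C+C^\dagger\succeq0$, then $|Cv|\le|(I+C)v|$ for all $v$. Hence $\|\Theta\|\le1$, and (U) holds for every stable $A$. This includes homogeneous good Cournot competition, where $C^{ij}=1/2$ for $j\neq i$.

Player $i$ is called **regular** if at least one of the following holds.

- **(R1)** $m_i=1$ and $S^{ii}\ne0$.
- **(R2)** $S^{ii}$ maps some complex eigenspace of $A^i$ onto $\mathbb C^{m_i}$.
- **(R3)** $B=0$, $S^{ii}$ is square and invertible, and $\sqrt\delta\,\|S^{ii}A^i(S^{ii})^{-1}\|<1$.

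Condition (R2) holds if $A^i=A_0\otimes I$ and $S^{ii}=s^\dagger\otimes I$ with $(s^\dagger,A_0)$ observable. In that case the firm's products follow a common law of motion, with arbitrarily correlated shocks. Under (R1) and (R2) the type may have many more components than the action. Each of the three conditions implies that $S^{ii}$ has rank $m_i$.

## III. Preliminaries

### A. Solution concept

A strategy maps a player's history to a distribution of intended actions. We admit every strategy whose actions have finite second moments at each date. After a history $h^i_t$, let
$$J^i_T:=\mathbb E\Big[\sum_{k=0}^{T-1}\delta^kR^i(x_{t+k},u_{t+k})\,\Big|\,h^i_t\Big].$$
Player $i$ minimizes $\liminf_TJ^i_T$ if $\delta<1$, and $\liminf_TJ^i_T/T$ if $\delta=1$. A PBE consists of strategies and beliefs such that each strategy is optimal after every history and beliefs follow Bayes' rule.

### B. Steady-state equations

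Let $\hat x^i_t$ be the public estimate of $x^i_t$, and let $\tilde x^i_t:=x^i_t-\hat x^i_t$. As in [1], we look for strategies and beliefs of the form
$$u^i_t=M^i\hat x_t+L^i\tilde x^i_t+\xi^i_t,\qquad \hat x^i_{t+1}=A^i\hat x^i_t+B^iu_t+K^i\nu^i_t,\tag{3}$$
where $\nu^i_t:=u^i_t-M^i\hat x_t$ is the innovation. The independent noise $\xi^i_t\sim N(0,\Omega^i)$ is the tremble plus any deliberate randomization. The public belief about $x^i_t$ is $N(\hat x^i_t,\Sigma^i)$. With $\Lambda:=L\Sigma L^\dagger+\Omega$, the filter equations for player $i$ are
$$K=A^i\Sigma L^\dagger\Lambda^{-1},\qquad \Sigma=A^i\Sigma A^{i\dagger}-K\Lambda K^\dagger+Q.\tag{4}$$

Player $i$'s state is $s=(\tilde x^i,\hat x)$. Define
$$\bar S:=S-CM,\qquad Y:=[\,S^{ii}\ \ \bar S^i\,],\qquad F:=[\,L\ \ M^i\,].$$
If she plays $u$ and the others follow (3), her expected stage cost is $|u|^2-2u^\dagger Ys$. Her expected next state is
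$$\mathcal As+\mathcal Bu:=\Big(A^i\tilde x^i-K(u-M^i\hat x),\ \ (A+BM)\hat x+(B_i+E_iK)(u-M^i\hat x)\Big).\tag{5}$$
This defines $\mathcal A$ and $\mathcal B$, and we put $\mathcal A_c:=\mathcal A+\mathcal BF$.

We write her cost-to-go as $-W[s]$ plus a constant. The diagonal blocks of the symmetric matrix $W$ that correspond to $\tilde x^i$ and $\hat x$ are denoted by $\tilde W$ and $\hat W$. With $H:=I-\delta\mathcal B^\dagger W\mathcal B$, the control equations are
$$HF=Y+\delta\mathcal B^\dagger W\mathcal A,\qquad W=\delta\mathcal A^\dagger W\mathcal A+F^\dagger HF.\tag{6}$$
They are equivalent to the identity
$$|u|^2-2u^\dagger Ys-\delta W[\mathcal As+\mathcal Bu]=-W[s]+H[u-Fs]\qquad\text{for all }s,u.\tag{7}$$

**Definition 1.** A *steady state* is a solution of (4) and (6) for all players such that $\sqrt\delta\,\rho(A+BM)<1$ and, for every $i$,
$$\Sigma\succ0,\quad\Lambda\succ0,\quad W\succeq0,\quad H\succeq0,\quad\Omega\succeq\varepsilon I,\quad H(\Omega-\varepsilon I)=0.$$

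The last condition allows a player to randomize only in directions in which she is indifferent. For $\delta=1$ and $\Omega=0$, (4) and (6) are the steady-state equations of [1, Sec. V-B] in different coordinates.

## IV. Steady-state equilibria of the dynamic LQG game

We will vary the discount factor, and we write $d\in[0,\delta]$ for its running value. Equations (6) and (7) and the definition of $H$ are then read with $d$ in place of $\delta$. Let $\Sigma^i_\infty:=\sum_{k\ge0}(A^i)^kQ^i(A^{i\dagger})^k$.

**Lemma 1.** Suppose (4) and (6) hold with $\Sigma,\Omega,W,H\succeq0$ for every player, and $\sqrt d\,\rho(A+BM)<1$. Then for each $i$:

(a) $Q\preceq\Sigma\preceq\Sigma_\infty$, $K\Lambda K^\dagger\preceq\Sigma_\infty$, and $\sqrt d\,\rho(\mathcal A_c)<1$.

(b) $H\preceq I$ and $W\succeq Y^\dagger Y$.

(c) $-\hat W[x]=\sum_{k\geq0}d^kR^i(x_k,Mx_k)$, where $x_k=(A+BM)^kx$.

(d) $\tilde W=dA^{i\dagger}\tilde WA^i+L^\dagger HL$ and $\tilde W\succeq S^{ii\dagger}S^{ii}$.

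*Proof:* See Appendix I.

Part (b) says that a player does at least as well as by responding myopically once and then leaving the market. Our main result is the following.

**Theorem 1.** Assume (J) or (U).

(a) If $\varepsilon=0$ and every player is regular, there is a steady state with $\Omega^i=0$, $H^i\succ0$ and $\operatorname{rank}L^i=m_i$ for all $i$.

(b) If $\varepsilon>0$, a steady state exists for all dimensions $m_i,n_i$, whether or not the players are regular.

(c) If $\varepsilon=0$ and $\tau\in(0,1]$, there is a solution that meets Definition 1 except that $H^i\Omega^i=\tau I$ in place of $H^i\Omega^i=0$. Regularity is not needed.

For the proof, fix $\tau\in[0,1]$ and set
$$\Omega^i:=\varepsilon I+\tau(H^i)^{-1}.\tag{8}$$
The unknown is $\zeta=(M,(L^i,K^i,\Sigma^i,W^i)_i)$, with $\Sigma^i$ and $W^i$ symmetric. Let $\mathcal O$ be the relatively open set of pairs $(d,\zeta)$, $d\in[0,\delta]$, such that for all $i$
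$$H^i\succ0,\quad\Sigma^i\succ0,\quad\Lambda^i\succ0,\quad\sqrt d\,\rho(A+BM)<1,\quad\sqrt d\,\rho(\mathcal A^i)<1.$$
A point of $\mathcal O$ that satisfies (4) and (6) is called an *admissible solution*. For such a point, (6) gives $W=\sum_kd^k(\mathcal A^\dagger)^kF^\dagger HF\mathcal A^k\succeq0$, so Lemma 1 applies.

Below, $c$ denotes positive constants that depend only on the data of the game. In particular, they do not depend on $d$ or $\tau$.

**Lemma 2.** Under (J) or (U), every admissible solution satisfies
$$\sum_{k\ge0}d^k\|(A+BM)^k\|^2\le c,\qquad \|M\|,\ \|L^i\|,\ \|\Omega^i\|,\ \|\Lambda^i\|,\ \|W^i\|\le c.$$

*Proof:* For a sequence $u=(u_k)_{k\ge0}$, let $\|u\|_d^2:=\sum_kd^k|u_k|^2$.

First suppose that (J) holds. Each quadratic form of the matrix in (J) is harmonic in $z$ on a neighborhood of the closed unit disc. By the minimum principle, there is $\gamma\in(0,1]$ such that this matrix is at least $\gamma I$ for all $|z|\le\sqrt\delta$. Parseval's identity then gives, for every $d\in[0,\delta]$,
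$$\sum_kd^k\sum_jR^j(x'_k,u_k)\ge\gamma\|u\|_d^2,\tag{9}$$
whenever $\|u\|_d<\infty$, $x'_0=0$ and $x'_{k+1}=Ax'_k+Bu_k$. Under (U), we put $\gamma=1$.

*Step 1: the mean path.* Let $x_k=(A+BM)^kx$ and $u_k=Mx_k$. We claim that
$$\|u\|_d+\|(x_k)\|_d\le c|x|.\tag{10}$$

Under (J), write $x_k=A^kx+x'_k$. By Lemma 1(c) and (9),
$$0\ge-\sum_j\hat W^j[x]\ge\gamma\|u\|_d^2-2\sum_kd^ku_k^\dagger SA^kx\ge\gamma\|u\|_d^2-c\|u\|_d|x|.$$
Since $\|u\|_d$ is finite, $\|u\|_d\le c|x|$. Stability of $A$ gives $\|x'\|_d\le c\|u\|_d$, and (10) follows.

Under (U), we have $x_k=A^kx$. Let $e:=M-\bar S=(I+C)M-S$. Then
$$\bar S=(I+C)^{-1}S-\Theta e,\qquad R^j(x,Mx)=|e^jx|^2-|\bar S^jx|^2.$$
Lemma 1(b) gives $\hat W^j[x]\ge|\bar S^jx|^2$. Summing over $j$ and using Lemma 1(c),
$$\phi(x)^2:=\sum_{k\ge0}d^k|eA^kx|^2\le\sum_{k\ge1}d^k|\bar SA^kx|^2.$$
The right-hand sum starts at $k=1$. Minkowski's inequality therefore yields
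$$\phi(x)\le\sqrt\delta\,\|\Theta\|\,\phi(Ax)+c|x|.$$
We iterate this inequality. The remainder tends to zero because $\phi$ is a finite seminorm and $\sqrt\delta\|\Theta\|\rho(A)<1$. Thus
$$\phi(x)\le c\sum_{l\geq 0}(\sqrt\delta\|\Theta\|)^l|A^lx|\le c|x|.$$
So $e$ and $M=(I+C)^{-1}(S+e)$ are bounded, and (10) holds.

In both cases, (10) gives the first bound of the lemma and $\|M\|\le c$. With Lemma 1(c), it also gives $\|\hat W^i\|\le c$.

*Step 2: a deviation that conveys no information.* We claim that
$$|v|^2-d\,\hat W^i[B_iv]\ge\gamma|v|^2\qquad\text{for all }v\in\mathbb R^{m_i}.\tag{11}$$
This is trivial under (U). Under (J), apply (9) to the path on which $u^i_0=v$, $u^j_0=0$ for $j\ne i$, and $u_k=Mx'_k$ for $k\ge1$. By Lemma 1(c), its total cost is $|v|^2-d\sum_j\hat W^j[B_iv]$. Each $\hat W^j\succeq0$, so (11) follows.

*Step 3: the innovations.* Fix $i$. Let $\tilde x\sim N(0,\Sigma)$ and $\xi\sim N(0,\Omega)$ be independent, and put $\nu=L\tilde x+\xi$. We take expectations in (7) with $s=(\tilde x,0)$ and $u=\nu$. The next state is
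$$\big(A^i\tilde x-K\nu,\ (B_i+E_iK)\nu\big).$$
By (4), its first component is uncorrelated with $\nu$ and has covariance $\Sigma-Q$. The off-diagonal block of $W$ therefore drops out, and
$$\mathbb E\Big(|\nu|^2-d\,\hat W[B_i\nu+E_iK\nu]-2\nu^\dagger S^{ii}\tilde x\Big)+\operatorname{tr}\big(\tilde W(\Sigma-d(\Sigma-Q))\big)=\operatorname{tr}(H\Omega).\tag{12}$$

By Lemma 1(a), $\mathbb E|K\nu|^2\le c$, $\mathbb E|\tilde x|^2\le c$ and $\Sigma-d(\Sigma-Q)\succeq Q$. By (8) and $H\preceq I$, the right side of (12) is at most $(\varepsilon+1)m_i$. Now use (11), the bound on $\hat W$, and the Cauchy–Schwarz inequality. Since $\mathbb E|\nu|^2=\operatorname{tr}\Lambda$, we obtain
$$\gamma\operatorname{tr}\Lambda-c\sqrt{\operatorname{tr}\Lambda}+\operatorname{tr}(\tilde WQ)\le c.$$
Thus $\Lambda$ and $\tilde W$ are bounded. Since $\Lambda\succeq LQL^\dagger+\Omega$, so are $L$ and $\Omega$. Finally, $W\succeq0$ has bounded diagonal blocks and is therefore bounded. ∎

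Lemma 2 does not bound $K$, and it does not keep $H$ away from singularity. To do both we use regularity. For (R3), we need the form that the equations take under full revelation.

**Lemma 3.** Suppose that $B=0$ and that (4) and (6) hold for player $i$, with $\Omega=0$ and $L$ square and invertible. Let $D:=(\bar S^{ii}-S^{ii})A^iL^{-1}$. Then
$$H=I-dD^\dagger D,\qquad L-S^{ii}=dD^\dagger\bar S^{ii}A^i,\qquad M^i-\bar S^i=dD^\dagger\bar S^iA.\tag{13}$$

*Proof:* See Appendix II.

**Lemma 4.** Assume (J) or (U). Every admissible solution has the following properties.

(a) If $\tau>0$, then $H\succeq(\tau/c)I$ and $\Lambda\succeq(\varepsilon+\tau)I$ for all players.

(b) If $\varepsilon=\tau=0$ and player $i$ is regular, then $H^i\succeq I/c$ and $\Lambda^i\succeq I/c$.

*Proof:* For (a), use (8), the bound $\Omega\preceq cI$, and $H\preceq I$.

For (b), recall that $H$ and $L$ are bounded above and $\Lambda\succeq LQL^\dagger$. It therefore suffices to bound below the $m_i$-th singular value of $H^{1/2}L$ or of $HL$.

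Under (R1), Lemma 1(d) gives
$$S^{ii\dagger}S^{ii}\preceq\sum_kd^k(A^{i\dagger})^kL^\dagger HL(A^i)^k.$$
Hence $\|S^{ii}\|^2\le c\|H^{1/2}L\|^2$, which suffices because $m_i=1$.

Under (R2), choose an $m_i$-dimensional subspace of the eigenspace on which $S^{ii}$ is injective, and let $\lambda$ be the eigenvalue. For $x$ in this subspace, Lemma 1(d) gives
$$|H^{1/2}Lx|^2=(1-d|\lambda|^2)\tilde W[x]\ge(1-\rho(A)^2)|S^{ii}x|^2\ge|x|^2/c.$$

Under (R3), $\Lambda\succ0$ makes $L$ invertible, so Lemma 3 applies. Since $H\succ0$, we have $\sqrt d\,\|D\|<1$. By (13) and the definition of $D$,
$$HL=L-dD^\dagger(\bar S^{ii}-S^{ii})A^i=\big(I+dD^\dagger S^{ii}A^i(S^{ii})^{-1}\big)S^{ii}.$$
The smallest singular value of the first factor is at least $1-\sqrt\delta\|S^{ii}A^i(S^{ii})^{-1}\|>0$. ∎

**Lemma 5.** Assume (J) or (U). Suppose that either $\tau>0$, or $\varepsilon=\tau=0$ and all players are regular. Then there is exactly one admissible solution with $d=0$. At this solution, the Jacobian of (4) and (6) with respect to $\zeta$ is invertible.

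*Proof:* See Appendix III.

*Proof of Theorem 1:* We use the homotopy invariance of the Brouwer degree [16] in the following form. Let $\mathcal O$ be relatively open in $[0,\delta]\times\mathbb R^q$, and let $\Phi:\mathcal O\to\mathbb R^q$ be continuous with compact zero set. Suppose that $\Phi(0,\cdot)$ is smooth and has exactly one zero, at which its Jacobian is invertible. Then $\Phi(\delta,\cdot)$ has a zero.

Let $\Phi$ collect the differences between the two sides of the equations in (4) and (6). There is one equation of matching shape for each of $K^i$, $\Sigma^i$, $F^i$ and $W^i$. Fix $\tau$ as in Lemma 5. That lemma supplies the hypothesis at $d=0$, so it remains to prove that the set of admissible solutions is compact.

By Lemmas 1(a) and 4, each $K^i$ is bounded. Lemmas 1(a) and 2 bound the other unknowns. Consider the limit of a convergent sequence of admissible solutions. By the same lemmas it has $H,\Sigma,\Lambda\succ0$. It satisfies (4), (6) and $W\succeq0$ by continuity. Fatou's lemma preserves the first bound in Lemma 2, so $\sqrt d\,\rho(A+BM)<1$. Thus Lemma 1 applies to the limit.

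Only the stability of $\mathcal A$ remains. Suppose that $\mathcal As=\lambda s$ with $s\ne0$ and $d|\lambda|^2\ge1$. By (6),
$$H[Fs]=(1-d|\lambda|^2)W[s]\le0.$$
Hence $Fs=0$ and $\mathcal A_cs=\lambda s$, which contradicts Lemma 1(a). The limit is therefore admissible, and the set is compact.

We conclude that an admissible solution exists at $d=\delta$. Taking $\varepsilon=\tau=0$ proves (a), and taking $\varepsilon=0<\tau$ proves (c).

For (b), let $\tau\downarrow0$. The bounds of Lemmas 1 and 2 do not depend on $\tau$. Since $\Lambda\succeq\varepsilon I$, the gains $K^i$ are also bounded uniformly in $\tau$. Pass to a subsequence along which $\zeta$ and all $\Omega^i$ converge. The limit satisfies (4), (6) and the inequalities of Definition 1, and stability again follows from Lemma 2. Finally, $H(\Omega-\varepsilon I)=\tau I$ tends to zero. ∎

**Theorem 2.** Take a steady state, and let the priors be $N(\hat x^i_1,\Sigma^i)$ with arbitrary means. Then the strategies and beliefs (3) form a PBE. For a solution as in Theorem 1(c), beliefs follow Bayes' rule, and after any history player $i$ can gain at most $\tau m_i/(1-\delta)$ if $\delta<1$, and at most $\tau m_i$ if $\delta=1$.

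*Proof:* Let player $i$ use any strategy while the others follow (3). Suppose that, given her information at time $t$, the errors $\tilde x^j_t$, $j\ne i$, are independent $N(0,\Sigma^j)$. Then the innovations $\nu^j_t$ are independent $N(0,\Lambda^j)$ and are independent of $u^i_t$. By (4),
$$\tilde x^j_{t+1}=A^j\tilde x^j_t-K^j\nu^j_t+w^j_t$$
is independent of the innovations and has covariance $\Sigma^j$. By induction, the beliefs (3) follow Bayes' rule. Since $\Lambda^j\succ0$, the Gaussian conditioning formula applies to every observed action.

Player $i$'s state therefore satisfies $s_{t+1}=\mathcal As_t+\mathcal Bu^i_t+\eta_t$, where
$$\eta_t=\Big(w^i_t,\ \sum_{j\ne i}(B_j+E_jK^j)\nu^j_t\Big).$$
This noise is centered and independent of her information and action. The number $\omega:=\mathbb E\,W[\eta_t]$ does not depend on her strategy. Summing (7) gives
$$J^i_T=-W[s_t]+\delta^T\,\mathbb E\,W[s_{t+T}]+\sum_{k<T}\delta^k\Big(\mathbb E\,H[u^i_{t+k}-Fs_{t+k}]-\delta\omega\Big).$$

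For every strategy, the terminal term is nonnegative, and $\mathbb E\,H[u^i-Fs]\ge\varepsilon\operatorname{tr}H$ because of the tremble. Under (3), this expectation equals $\operatorname{tr}(H\Omega)$. That is $\varepsilon\operatorname{tr}H$ for a steady state, and $\tau m_i$ in case (c). Under (3), Lemma 1(a) also shows that the terminal term tends to zero if $\delta<1$ and stays bounded if $\delta=1$. Both claims follow. ∎

## V. Discussion

### A. Sharpness of the conditions

The next result concerns steady states in the sense of Definition 1. In particular, it does not address pooling equilibria supported by off-path beliefs.

**Theorem 3.** Let $N=2$, $B=0$, $S=I$ and $\varepsilon=0$.

(a) Let types and actions be scalar, with $A^1=A^2=a\in(-1,1)$ and $C^{12}=C^{21}=\kappa\in(0,1)$. A steady state exists if and only if (U) holds, that is,
$$\sqrt\delta\,|a|\,\frac{\kappa}{1-\kappa}<1.$$

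(b) Let $C^{12}=-C^{21}=I$ and $A^1=A^2=A_0$ with $A_0^2=0$, so that (J) holds. A steady state with $\Omega^1=\Omega^2=0$ exists if $\sqrt\delta\|A_0\|<1$, and does not exist if $\sqrt\delta\|A_0\|>1$.

*Proof:* Both existence claims follow from Theorem 1(a). In (a) the players satisfy (R1) and $\|\Theta\|=\kappa/(1-\kappa)$. In (b) they satisfy (R3).

For necessity in (a), put $\alpha=\sqrt\delta|a|<1$ and take any steady state. Lemma 1(d) gives $H^i(L^i)^2\ge1-\alpha^2>0$. Hence $H^i>0$, $L^i\neq0$ and $\Omega^i=0$, so Lemma 3 applies.

Let $\lambda_i:=1+\delta aD^i$. Since $\delta(D^i)^2<1$, we have $|\lambda_i-1|\le\alpha$, so $\lambda_i>0$. By (13), $M^i=\lambda_i\bar S^i$, and therefore
$$\big(I+C\operatorname{diag}(\lambda_1,\lambda_2)\big)\bar S=I.$$
It follows that $p:=\kappa^2\lambda_1\lambda_2\ne1$ and $\bar S^{ii}=1/(1-p)$. By (13) and the definition of $D^i$,
$$L^i=\frac{\lambda_i-p}{1-p},\qquad D^i=\frac{ap}{\lambda_i-p}.\tag{14}$$

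Substituting into the definition of $\lambda_i$ shows that both $\lambda_i$ solve $(\lambda-1)(\lambda-p)=\alpha^2p$. If they were distinct, their product would be $p(1-\alpha^2)$. This would force $\kappa^2(1-\alpha^2)=1$, which is impossible. So $\lambda_1=\lambda_2=\lambda$ and $p=\kappa^2\lambda^2$. The quadratic then becomes
$$(1-\kappa\lambda)^2=\lambda\big((1-\kappa)^2-\kappa^2\alpha^2\big).\tag{15}$$
The left side is positive because $p\ne1$. Hence $\kappa\alpha<1-\kappa$.

For nonexistence in (b), suppose that $\Omega^i=0$ for both players. Then each $L^i$ is invertible. Multiply the last identity in (13) on the right by $A$. Since $A^2=0$, this gives $MA=\bar SA=A-CMA$. Since $C^2=-I$, we get $\bar SA=\frac12(I-C)A$. Thus $\bar S^{ii}A_0=A_0/2$ and $D=-A_0L^{-1}/2$. The second identity in (13) now reads
$$L^\dagger(L-I)=-\tfrac{\delta}{4}A_0^\dagger A_0.$$
For a real unit vector $v$, the quadratic form on the left is at least $|Lv|^2-|Lv|\ge-1/4$. Hence $\delta\|A_0\|^2\le1$. ∎

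In (a), the total cost is convex exactly when $\kappa\le1/2$. This is also exactly the range in which a steady state exists for all $|a|<1$ and $\delta\le1$. Part (b) shows that regularity cannot be dropped from Theorem 1(a), and that the constant in (R3) cannot be raised.

### B. What is revealed

For a matrix $Z$, let $\mathcal U(Z):=\bigcap_{k\ge0}\ker Z(A^i)^k$ be the unobservable subspace of $(Z,A^i)$.

**Proposition 1.** In a steady state with $H^i\succ0$, we have $\mathcal U(L^i)=\mathcal U(S^{ii})$.

*Proof:* By Lemma 1(d), $\mathcal U(L)=\ker\tilde W\subset\ker S^{ii}$. Since $\mathcal U(L)$ is invariant under $A^i$, it lies in $\mathcal U(S^{ii})$.

Conversely, let $x\in\mathcal U(S^{ii})$. Put $s_k=\mathcal A_c^k(x,0)$ and $u_k=Fs_k$. By linearity, $s_k=((A^i)^kx,0)+s'_k$, where $s'_0=0$ and $s'_{k+1}=\mathcal As'_k+\mathcal Bu_k$. Moreover $Ys_k=Ys'_k$, so the two paths have the same cost. Summing (7), this cost equals $-\tilde W[x]$ along $(s_k)$ and is nonnegative along $(s'_k)$. Hence $\tilde W[x]=0$. ∎

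Signaling thus distorts actions without changing which directions of the type are unobservable.

### C. Numerical examples

The first example of [1] has $\delta=1$, $B=0$, $A^i=0.9I_2$, $Q^i=I_2$, $C^{12}=C^{21}=1/4$ and $S^{ii}=-[1\ \ 1]$. It satisfies (U) and (R1), so Theorems 1 and 2 apply. The payoff-relevant coordinate $S^{ii}x^i$ is a scalar type with $a=0.9$. For that scalar game, the only root of (15) with $|\lambda-1|\le\alpha$ is $\lambda\approx1.0573$. Then (14) gives the gain $1.0616$, which agrees with the value $1.062$ reported in [1].

In the second example of [1], actions are two-dimensional and each $S^{ii}$ has rank one. Player 2 has $A^2=0.9I$, so Proposition 1 forces $\operatorname{rank}L^2=1$ whenever $H^2\succ0$. This is the rank deficiency found there numerically. The players in that example are not regular, so it is covered by parts (b) and (c) of Theorem 1 but not by part (a).

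## VI. Conclusion

We studied LQG games with stable private types, public actions, and costs that vanish with the player's own action. Under (J) or (U), such a game has a steady-state signaling PBE if actions tremble, and a pure one if actions are noiseless and the players are regular. For these games, this answers the existence and infinite horizon questions raised in [1] about the steady state. The bound in (U) is exact in the scalar duopoly.

We have not treated general quadratic costs, uniqueness, or convergence to the steady state from other prior covariances. For noiseless actions and players who are not regular, we obtain only approximate equilibria. Theorem 3(b) shows that a pure steady state need not exist in that case.

## Appendix I: Proof of Lemma 1

(a) Let $G:=A^i-KL$. Since $K\Lambda=A^i\Sigma L^\dagger$, equation (4) can be written as
$$\Sigma=G\Sigma G^\dagger+K\Omega K^\dagger+Q.$$
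Hence $\Sigma\succeq Q\succ0$ and $\rho(G)<1$. Iterating $\Sigma\preceq A^i\Sigma A^{i\dagger}+Q$ gives $\Sigma\preceq\Sigma_\infty$. Also
$$K\Lambda K^\dagger=A^i\Sigma A^{i\dagger}-(\Sigma-Q)\preceq\Sigma_\infty.$$
By (5), $\mathcal A_c$ is block triangular with diagonal blocks $G$ and $A+BM$. Thus $\sqrt d\,\rho(\mathcal A_c)<1$.

(b) The first claim follows from $W\succeq0$. For the second, put $u=Ys$ in (7) and use $W,H\succeq0$.

(c) Put $u=Fs$ in (7) and sum along $s_k=\mathcal A_c^k(0,x)=(0,x_k)$. The stage cost is $R^i(x_k,Mx_k)$, and the terminal term vanishes by (a).

(d) We have $\mathcal A(\tilde x,0)=(A^i\tilde x,0)$, $F(\tilde x,0)=L\tilde x$ and $Y(\tilde x,0)=S^{ii}\tilde x$. Restrict the second equation in (6), and the inequality $W\succeq Y^\dagger Y$, to these states. ∎

## Appendix II: Proof of Lemma 3

By (4), $K=A^iL^{-1}$. With $B=0$, (5) gives
$$\mathcal Bv=(-Kv,\ E_iKv),\qquad\mathcal A_c(\tilde x,\hat x)=(0,\ A\hat x+E_iA^i\tilde x).$$
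Thus $\mathcal A_c\mathcal B=0$ and $Y\mathcal B=D$.

The first equation in (6) can be rewritten as
$$F-Y=d\,\mathcal B^\dagger W\mathcal A_c.\tag{16}$$
Multiplying on the right by $\mathcal B$ gives $F\mathcal B=D$. Setting $u=Fs$ in (7) gives
$$W=F^\dagger Y+Y^\dagger F-F^\dagger F+d\,\mathcal A_c^\dagger W\mathcal A_c.$$
Multiplying this on the left by $\mathcal B^\dagger$ yields $\mathcal B^\dagger W=D^\dagger Y$. Therefore $H=I-dD^\dagger D$, and (16) becomes $F-Y=dD^\dagger Y\mathcal A_c$. The two block columns of this equation are the remaining identities in (13). ∎

## Appendix III: Proof of Lemma 5

The matrix $I+C$ is invertible. This is assumed in (U). Under (J) it follows from $I+C+C^\dagger\succ0$, which is the case $z=0$ of the bound preceding (9).

At $d=0$ we have $H=I$ and $\Omega=(\varepsilon+\tau)I$ for every $\zeta$. Equations (6) become
$$L^i=S^{ii},\qquad(I+C)M=S,\qquad W^i=F^{i\dagger}F^i.$$
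These determine $L^i$, $M$ and $W^i$ uniquely.

Now fix $i$. Either $\Omega\succ0$ or $L$ has full row rank, so $\Lambda\succ0$ for every $\Sigma\succ0$. Eliminating $K$ from (4) gives $\Sigma=g(\Sigma)$, where
$$g(\Sigma)=\min_K\big\{(A^i-KL)\Sigma(A^i-KL)^\dagger+K\Omega K^\dagger+Q\big\}.$$
The minimum is in the semidefinite order and is attained at the gain in (4). The map $g$ is continuous and monotone, and $Q\preceq g(\Sigma)\preceq A^i\Sigma A^{i\dagger}+Q$. Its iterates from $Q$ therefore increase to a fixed point.

Let $\Sigma_1$ and $\Sigma_2$ be positive definite fixed points. As in Appendix I, the corresponding matrices $G_l=A^i-K_lL$ are stable. Using $K_2$ in the minimum that defines $g(\Sigma_1)$ gives
$$\Sigma_1-\Sigma_2\preceq G_2(\Sigma_1-\Sigma_2)G_2^\dagger.$$
Iterating gives $\Sigma_1\preceq\Sigma_2$, and by symmetry $\Sigma_1=\Sigma_2$. The resulting point is admissible, since the stability conditions are vacuous at $d=0$.

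Order the unknowns as $(L,M)$, then $W$, then $(K,\Sigma)$. The Jacobian is block triangular, and its first two diagonal blocks are invertible by the displayed form of (6). In the last block, eliminating $K$ leaves, for each player, the derivative of $\Sigma-g(\Sigma)$. This derivative is $X\mapsto X-GXG^\dagger$, which is invertible because $\rho(G)<1$. ∎
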